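# Conservative Drifting Can Stop Far from the Data: Sharp KL Bounds for Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Franz et al. made drifting conservative through sharp normalization. The resulting log-KDE loss resembles the KL divergence between kernel density estimates (KDEs), and we determine how far this resemblance goes. On a convex model containing the data, the true divergence is stationary only where it vanishes. We ask how large the symmetrized divergence can be at a stationary point of log-KDE training, for compactly supported distributions on $\mathbb R^n$ and population gradients. For the Gaussian kernel, the worst case is $d_*n-O(\log n)$, with an explicit $d_*\approx0.338$. For every Matérn kernel, including the sharp Laplacian, it is $c_1n+o(n)$, with $c_1\approx0.179$. No translation-invariant kernel of finite mass, under mild shape conditions, brings it below $\frac n2\log\frac43-5$. Stretched-exponential kernels show that this rate is optimal. For the Gaussian we also find the optimal trade-off between the loss and the divergence.

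## 1 Introduction

Drifting models [1] train a one-step generator by moving its samples along a vector field. Franz et al. [2] showed that this field is usually not a gradient, and repaired it with the sharp kernel $k^\#$. Let $K$ be that kernel, scaled to unit mass, and write $Kp=K*p$. Their loss, and the divergence it resembles, are

$$
L(q\|p)=\int\log\frac{Kq}{Kp}\,dq,\qquad D(q\|p)=\int Kq\,\log\frac{Kq}{Kp}\,dx. \tag{1}
$$

The two differ only in the law of the query point. Franz et al. also prove identifiability: for a characteristic kernel of finite mass, a field that vanishes everywhere forces $q=p$.

Training stops under a weaker condition, namely when no direction available to the model lowers the frozen loss. Suppose that the model is convex and contains the data distribution. Descent on $D$ can then stop only at $D=0$. Does the log-KDE loss share this guarantee, at least approximately or for a well-chosen kernel?

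We show that its worst-case error grows linearly with the dimension, and we find the constants (Table 1). The lower bounds come from two distant clusters, at each of which a diffuse cloud of one distribution surrounds a small atom of the other. The upper bounds use the entropy power inequality to show that, for the kernels considered, clouds on spheres are asymptotically the worst.

**Table 1. Worst-case error $\mathcal E(K)$ at a stationary point** (Definition 2), in nats. Decimals are numerical values of explicit one-dimensional expressions.

| Sharp kernel $K$ | $\mathcal E(K)$ | Statement |
|---|---|---|
| Any admissible kernel (Definition 1) | at least $\frac n2\log\frac43-5\approx0.144\,n-5$ | Theorem 5 |
| Gaussian | $d_*n-O(\log n)$, $\ d_*\approx0.338$ | Theorem 11 |
| Matérn, including the sharp Laplacian | $c_1n+o(n)$, $\ c_1\approx0.179$ | Theorem 12 |
| $\exp(-(1+\Vert x\Vert^2)^{\beta/2})$, $0<\beta<2$ | at most $c_\beta n+o(n)$, with $c_\beta\to\frac12\log\frac43$ as $\beta\to0$ | Theorem 12 |

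## 2 Background

All data and model distributions have compact support. Since $\mathcal E(K)$ is a supremum over such distributions, it will not depend on the bandwidth.

**Definition 1 (Admissible kernel).** A kernel is *admissible* if it is a continuous, even, strictly positive probability density on $\mathbb R^n$ that is maximal at $0$ and tends to $0$ at infinity.

The sharp kernel of a positive radial kernel is admissible, after normalization, whenever it is continuous and has finite mass. Admissible kernels need not be radial or positive definite.

**Stationary points.** The sharp field is $-\nabla\Phi_{p,q}$, where $\Phi_{p,q}=\log(Kq/Kp)$. Training differentiates $\int\Phi_{p,q}\,dq_\theta$ in $\theta$, with the $q$ inside $\Phi$ frozen at the current model [2, Section 4]. Thus $q$ is *stationary* in a convex set $\mathcal Q$ of distributions if

$$
\int\Phi_{p,q}\,d(q'-q)\ge0\qquad\text{for all }q'\in\mathcal Q .
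$$

Adding a constant to the potential does not change this condition. If $p\in\mathcal Q$, the choice $q'=p$ gives

$$
L(q\|p)+L(p\|q)\le0. \tag{2}
$$

Conversely, (2) makes $q$ stationary in the segment from $q$ to $p$. If (2) is strict, then by continuity $q$ is locally attracting for the projected training flow on that segment.

**Definition 2 (Worst-case error).** Let $\mathcal E(K)$ be the supremum of $\frac12[D(q\|p)+D(p\|q)]$ over all $p$, all convex models containing $p$, and all their stationary points $q$. Equivalently, the supremum runs over the pairs satisfying (2).

**Entropy power.** We write $h$ for differential entropy, $I$ for mutual information and $G$ for an independent standard Gaussian vector. For a bounded random vector $U$, put

$$
N_t=\frac1{2\pi e}\exp\Big(\frac2n\,h(U+\sqrt t\,G)\Big).
$$

We use the following standard facts [3]:

$$
N_1\ge N_\tau+1-\tau\quad(0<\tau\le1),\qquad N_1\le1+\tfrac1n\mathbb E|U|^2,\qquad N_t\ge\min(1,t)\,N_1. \tag{3}
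$$

The first is the entropy power inequality, and the second is the maximum entropy property of the Gaussian. The third holds because $N_t$ is nondecreasing, while $N_t/t=\exp(\frac2nI(U;U+\sqrt tG))$ is nonincreasing.

## 3 Every Admissible Kernel Has Bad Stationary Points in High Dimension

In high dimension, the KDE of a diffuse cloud can be much smaller at the cloud's own samples than the KDE of a single atom at its center. A small atom can therefore hide a large cloud.

For a distribution $\sigma$, let $R_\sigma=K\sigma/K$, so that $L(\sigma\|\delta_0)=\int\log R_\sigma\,d\sigma$. Let $\sigma_z$ be the translate of $\sigma$ by $z$.

**Lemma 3 (Two clusters).** Let $K$ be admissible, let $\sigma$ be symmetric about $0$, and let $0<\epsilon<\frac12$. Put

$$
q=(1-\epsilon)\sigma+\epsilon\delta_z,\qquad p=(1-\epsilon)\sigma_z+\epsilon\delta_0,\qquad b_\epsilon=(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon}.
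$$

Then $L(q\|p)=L(p\|q)$ and $D(q\|p)=D(p\|q)$. As $|z|\to\infty$,

$$
\begin{aligned}
\lim L(q\|p)&=(1-\epsilon)L(\sigma\|\delta_0)+b_\epsilon-\epsilon\log R_\sigma(0),\\
\liminf D(q\|p)&\ge(1-\epsilon)D(\sigma\|\delta_0)+b_\epsilon .
\end{aligned}
$$

*Proof.* The reflection $x\mapsto z-x$ exchanges $p$ and $q$, which gives the two equalities. Locally uniformly, $Kq\to(1-\epsilon)K\sigma$ and $Kp\to\epsilon K$. At the point $z$, the ratio $Kq/Kp$ tends to $\epsilon/((1-\epsilon)R_\sigma(0))$. This gives the limit of $L$.

By symmetry, $D(q\|p)$ is the integral of the nonnegative function $(Kq-Kp)\log(Kq/Kp)$ over the half-space $|x|<|x-z|$. Fatou's lemma bounds its limit inferior from below by

$$
\int\big((1-\epsilon)K\sigma-\epsilon K\big)\log\frac{(1-\epsilon)K\sigma}{\epsilon K}\,dx
=b_\epsilon+(1-\epsilon)D(\sigma\|\delta_0)+\epsilon D(\delta_0\|\sigma).\qquad\square
$$

A suitable cloud exists for every admissible kernel.

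**Lemma 4 (Hidden cloud).** Let $K$ be admissible, $n\ge32$ and $m=4(3/4)^{n/2}$. The uniform distribution $\sigma$ on some superlevel set of $K$ satisfies $\int R_\sigma\,d\sigma\le m$.

*Proof.* See Appendix A. $\square$

**Theorem 5 (Universal lower bound).** For every $n$ and every admissible kernel,

$$
\boxed{\ \mathcal E(K)\ge\frac n2\log\frac43-5.\ }
$$

For $n\ge32$, the bound is witnessed by a pair with $L(q\|p)=L(p\|q)<0$.

*Proof.* For $n\le31$ the right side is negative. For $n\ge32$, take $\sigma$ from Lemma 4 and set $\tilde\sigma=(1-m)\sigma+m\delta_0$. Then $R_{\tilde\sigma}=(1-m)R_\sigma+m$. Hence $m\le R_{\tilde\sigma}(0)\le1$ and $\int R_{\tilde\sigma}\,d\tilde\sigma\le3m$. Jensen's inequality gives $L(\tilde\sigma\|\delta_0)\le\log3m$.

Apply Lemma 3 to $\tilde\sigma$ with $\epsilon=6m\le\frac14$. The limiting loss is at most

$$
(1-\epsilon)\log\frac\epsilon2+(1-2\epsilon)\log\frac1\epsilon+\epsilon\log\frac6\epsilon=-\log2+\epsilon\log12<0 .
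$$

The limit inferior of the divergence is at least

$$
b_\epsilon\ge\log\frac1\epsilon-1=\frac n2\log\frac43-\log24-1 .
$$

Take $|z|$ large. $\square$

In this example, the generator puts exponentially little mass on the cluster that holds almost all of the data.

**Smooth generators.** On a fixed cube, $L$ is continuous and $D$ is lower semicontinuous under weak convergence. Every example with strict inequality in (2) can therefore be perturbed to have smooth positive densities on a cube, losing arbitrarily little in $D$. The Knothe–Rosenblatt map then realizes the segment by a generator that is smooth in its parameter.

### 3.1 Training Can Ascend the KL Divergence

The stationary point in Theorem 5 may have a small basin of attraction. A variant of the construction makes training move away from the data from almost the whole parameter range.

**Proposition 6.** Let $K$, $n$ and $m$ be as in Lemma 4. There are mutually singular distributions $\mu,\nu$ with the following property. For $q_\theta=\theta\mu+(1-\theta)\nu$ and $p=q_{1/2}$, the training gradient $g(\theta)=\int\Phi_{p,q_\theta}\,d(\mu-\nu)$ satisfies

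$$
\frac{g(\theta)}{\frac{d}{d\theta}\mathrm{KL}(q_\theta\|p)}\le-\frac15\qquad\text{for all }\theta\in[9m,1-9m]\setminus\{\tfrac12\}.
$$

From any such $\theta$, the flow $\dot\theta=-g(\theta)$ increases $\mathrm{KL}(q_\theta\|p)$ until one component has weight $9m$.

*Proof.* Take $\sigma$ from Lemma 4, and let $\mu=\frac34\sigma+\frac14\delta_z$ and $\nu=\frac34\sigma_z+\frac14\delta_0$. We have $g(\frac12)=0$ and

$$
g'(\theta)=\int\frac{K(\mu-\nu)}{Kq_\theta}\,d(\mu-\nu).
$$

As $|z|\to\infty$, this converges to $T(\theta)+T(1-\theta)$ uniformly on the stated interval, where

$$
T(\theta)=\frac34\int F_\theta(R_\sigma)\,d\sigma-\frac14F_\theta(R_\sigma(0)),\qquad F_\theta(R)=\frac{3R-1}{3\theta R+1-\theta}.
$$

The function $F_\theta$ is increasing and concave on $[0,\infty)$, with $F_\theta(0)=-1/(1-\theta)$ and $F_\theta'(0)=3/(1-\theta)^2$. Therefore

$$
T(\theta)\le-\frac1{2(1-\theta)}+\frac{9m}{4(1-\theta)^2}\le-\frac1{4(1-\theta)} .
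$$

For large $|z|$, it follows that $g'(\theta)\le-1/(5\theta(1-\theta))$. Integrate from $\frac12$, and use $\frac d{d\theta}\mathrm{KL}(q_\theta\|p)=\log\frac\theta{1-\theta}$. $\square$

## 4 The Worst Case for Gaussian and Matérn Kernels

Fix a tail exponent $0<\beta\le2$ and let $\psi(v)=v^{\beta/2}/\beta$. For $v\ge0$, define

$$
\begin{aligned}
\ell(v)&=\psi(v)+\max_{|\rho|<1}\Big[\tfrac12\log(1-\rho^2)-\psi\big(2v(1-\rho)\big)\Big],\\
d(v)&=\psi(1+v)-\psi(1)-\tfrac12\log(1+v).
\end{aligned}\tag{4}
$$

These are the limiting loss and divergence, per dimension, of a sphere around a single data point.

**Definition 7 (Tail exponent).** A family $K(x)\propto\varphi(|x|^2)$, with one profile $\varphi$ for all dimensions, has *tail exponent* $\beta\in(0,2)$ if:

- $\varphi$ is completely monotone and continuous on $[0,\infty)$, with $\varphi(0)=1$;
- $-\log\varphi(r^2)\sim cr^\beta$ as $r\to\infty$, for some $c>0$.

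We reserve $\beta=2$ for the Gaussian.

Matérn kernels have exponent $1$. They include the sharp Laplacian $(1+|x|)e^{-|x|}$ and the other sharp Matérn kernels of [2]. The smooth profile $\varphi(u)=\exp(1-(1+u)^{\beta/2})$ has exponent $\beta$, and it is the sharp of the positive profile $-2\varphi'$.

Write $\kappa=K/K(0)$. We choose the bandwidth so that $\kappa(x)=\exp(-n\psi_n(|x|^2/n))$ with

$$
|\psi_n-\psi|\le\eta_n(1+\psi)\quad\text{on }[0,\infty),\qquad\eta_n\to0. \tag{5}
$$

This is achieved by $\kappa(x)=\varphi(a_n|x|^2)$ with $c(a_nn)^{\beta/2}=n/\beta$. For the standard Gaussian, $\psi_n=\psi$. Completely monotone functions are log-convex, so $\psi_n$ is concave and increasing.

**Lemma 8 (Spheres).** Let $\sigma^v$ be uniform on the sphere of radius $\sqrt{nv}$. For fixed $v>0$,

$$
L(\sigma^v\|\delta_0)\le n\ell(v)+o(n),\qquad D(\sigma^v\|\delta_0)\ge nd(v)-o(n).
$$

For the Gaussian, the errors are $O(\log n)$ and $0$ respectively, uniformly for bounded $v$.

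*Proof.* See Appendix B. $\square$

### 4.1 Reduction to a Single Data Point

Draw $X\sim q$. Given $X$, draw $Y$ from the posterior $K(X-y)\,p(dy)/Kp(X)$, and put $U=X-Y$. Let $B$ be a function of $U$ taking at most $M$ values, and let $\xi=(Y,B)$.

Conditionally on $\xi$, couple $U$ with a vector $U'$ having the same conditional law. Let $Z\sim K$ be independent. Define the following quantities, computed conditionally on $\xi$:

$$
\mathcal L_\xi=\mathbb E\log\frac{\kappa(U-U')}{\kappa(U)}-I(U;U'),\qquad
\mathcal D_\xi=\mathrm{KL}\big(\mathrm{law}(U+Z)\,\|\,K\big).
$$

**Lemma 9 (Reduction).** With $\Delta=\mathrm{KL}(\mathrm{law}(Y)\|p)\ge0$,

$$
L(q\|p)\ge\Delta+\mathbb E\mathcal L_\xi-\log M,\qquad D(q\|p)\le\Delta+\mathbb E\mathcal D_\xi .
$$

*Proof.* The definition of the posterior gives

$$
-\mathbb E\log(\kappa*p)(X)=\Delta+I(X;Y)-\mathbb E\log\kappa(U).
$$

Put $X'=Y+U'$. The pair $(\xi,X')$ has the same law as $(\xi,X)$, so $X'\sim q$. The Gibbs variational inequality gives

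$$
\mathbb E\log(\kappa*q)(X)\ge\mathbb E\log\kappa(U-U')-I(X;X').
$$

By the chain rule,

$$
I(X;X')\le I(\xi;X')+I(X;X'\mid\xi)\le I(X;Y)+\log M+I(U;U'\mid\xi).
$$

Combining these three displays proves the first claim.

For the second, compare the law of $(Y,X+Z)$ with $p(dy)K(w-y)\,dw$. Their second marginals are $Kq$ and $Kp$. Data processing and the chain rule give

$$
D(q\|p)\le\Delta+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(U+Z\mid Y)\,\|\,K\big).
$$

By convexity, conditioning further on $B$ can only increase the last term. $\square$

The next lemma supplies the coupling. It bounds the cost in terms of $N_1$, which also controls $\mathcal D_\xi$.

**Lemma 10 (Midpoint coupling).** Let $U$ be bounded. For a coupling with $U'$ of the same law, write

$$
C_s=\frac1n\Big[I(U;U')+\frac{\mathbb E|U-U'|^2}{2s}\Big].
$$

(a) Let $0<s\le1$, $0\le\rho<1$ and $v=s\rho/(1-\rho^2)$. If $\mathbb E|U|^2\le nv$, some coupling satisfies

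$$
C_s\le\frac\rho{1+\rho}-\frac12\log(1-\rho^2)-\chi,\qquad\text{where }\ \chi=\frac12\log\frac{1+v}{N_1}\ge0 .
$$

(b) Without a moment bound, some coupling satisfies $C_1\le\frac12+\frac12\log N_1$.

*Proof.* For $\rho\in[0,1]$, set $\alpha=(1+\rho)/2$, $\tau=s/(1+\rho)$ and $W=\alpha(U+\sqrt\tau G)$. Let $U'$ be a conditionally independent copy of $U$ given $W$. Conditional independence gives

$$
I(U;U')=2I(U;W)-I(U,U';W)=h(W)-2h(W\mid U)+h(W\mid U,U').
$$

Let $\bar U=(U+U')/2$. Comparison with the Gaussian density of mean $\bar U$ and covariance $\frac s4\mathrm{Id}$ yields

$$
h(W\mid U,U')\le\frac n2\log\frac{\pi s}2+\frac2s\,\mathbb E|W-\bar U|^2 .
$$

Now use the identity $\frac12|U-U'|^2+2|W-\bar U|^2=|U-W|^2+|U'-W|^2$ to obtain

$$
nC_s\le h(W)-2h(W\mid U)+\frac n2\log\frac{\pi s}2+\frac2s\,\mathbb E|U-W|^2 .
$$

Here $h(W)=\frac n2\log(2\pi e\alpha^2N_\tau)$ and $h(W\mid U)=\frac n2\log(\pi es\alpha)$. Also,

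$$
4\,\mathbb E|U-W|^2=(1-\rho)^2\,\mathbb E|U|^2+ns(1+\rho).
$$

Substitution gives

$$
2C_s\le\log\frac{N_\tau}s+\rho+\frac{(1-\rho)^2}{ns}\,\mathbb E|U|^2. \tag{6}
$$

For (b), take $\rho=s=1$ and use $N_{1/2}\le N_1$.

For (a), we have $\tau\le1$, and (3) gives

$$
N_\tau\le N_1-(1-\tau)\le N_1\,\frac{v+\tau}{1+v}.
$$

Insert this in (6), using $v+\tau=s/(1-\rho^2)$ and $\rho+(1-\rho)^2v/s=2\rho/(1+\rho)$. $\square$

### 4.2 The Gaussian Kernel

For $\beta=2$, the maximizer in (4) solves $v=\rho/(1-\rho^2)$, and

$$
\ell(v)=\big(\rho-\tfrac12\big)v+\tfrac12\log(1-\rho^2),\qquad d(v)=\tfrac12\big(v-\log(1+v)\big).
$$

Since $\ell'(v)=\rho-\frac12$, the function $\ell$ has a unique positive zero $v_*\approx1.652$, at which $\rho>\frac12$. Put $d_*=d(v_*)\approx0.338$.

**Theorem 11 (Gaussian kernel).**

(a) Let $\rho\in[\frac12,1)$, $v=\rho/(1-\rho^2)$ and $\lambda=1-(1-\rho)^2(2+1/\rho)\in[0,1)$. In every dimension, all pairs $p,q$ satisfy

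$$
\boxed{\ L(q\|p)-n\ell(v)\ \ge\ \lambda\,\big(D(q\|p)-nd(v)\big).\ }
$$

For each fixed $\rho$, a sphere attains equality up to $O(\log n)$.

(b) $d_*n-O(\log n)\le\mathcal E(K)\le d_*n$.

*Proof.* (a) Use Lemma 9 with $M=1$. Given $Y$, let $w=\mathbb E[|U|^2\mid Y]/n$. Apply Lemma 10(a) with $s=1$ and with $w$ in place of $v$. It gives

$$
\mathcal L_\xi\ge n\big(\ell(w)+\chi\big),\qquad\mathcal D_\xi=\frac n2(w-\log N_1)=n\big(d(w)+\chi\big).
$$

Since $\lambda\le1$ and $\Delta,\chi\ge0$, we obtain

$$
L-\lambda D\ge n\inf_{w\ge0}\,[\ell(w)-\lambda d(w)].
$$

At $w=r/(1-r^2)$, direct differentiation gives $d'(w)>0$ and

$$
\frac{\ell'(w)}{d'(w)}=1-(1-r)^2\Big(2+\frac1r\Big).
$$

This ratio increases with $r\in(0,1)$, so the infimum is attained at $w=v$. Lemma 8 gives sharpness.

(b) At $v=v_*$, part (a) reads $L\ge\lambda(D-d_*n)$ with $\lambda>0$. Add this inequality for $(q,p)$ and $(p,q)$, and use (2). This proves the upper bound.

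For the lower bound, apply Lemma 3 to $\sigma^v$ with $\epsilon=1/n$ and $v=v_*-C(\log n)/n$. Then $b_\epsilon\le\log n$ and $-\epsilon\log R_{\sigma^v}(0)=v/2$. Because $\ell'(v_*)>0$, Lemma 8 makes the limiting loss negative for a large constant $C$ and all large $n$. The limit inferior of the divergence is at least $(n-1)d(v)=d_*n-O(\log n)$. $\square$

The two ends of the range in (a), $\rho=\frac12$ and $\rho\to1$, give

$$
L\ge-\frac n2\log\frac43\qquad\text{and}\qquad L\ge D-\frac n2 .
$$

For the Gaussian, the sharp field is a constant multiple of the original drift field [2, Section 3.2]. Part (b) therefore applies to that field as well.

### 4.3 Heavier Tails

For $\beta<2$, define $c_\beta=\sup_{v\ge0}[d(v)-\ell(v)]$.

**Theorem 12 (Non-Gaussian kernels).** Fix a kernel family with tail exponent $\beta\in(0,2)$, and let $n\to\infty$.

(a) $\sup_{p,q}\,[D(q\|p)-L(q\|p)]=c_\beta n+o(n)$. In particular, $\mathcal E(K)\le c_\beta n+o(n)$.

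(b) If $\beta=1$, then $\mathcal E(K)=c_1n+o(n)$, where $c_1\approx0.179$.

(c) As $\beta\to0$, we have $c_\beta\to\frac12\log\frac43$. Hence the coefficient of $n$ in Theorem 5 cannot be increased.

*Proof sketch.* The variable $B$ in Lemma 9 records which of finitely many shells contains $U$. On each shell, we bound $K$ from below by a Gaussian of suitable width and apply Lemma 10. The term $\chi$ enters both $\mathcal L_\xi$ and $\mathcal D_\xi$, and cancels. The full proof is in Appendix C.

**Interpretation.** Passing from the Gaussian to the sharp Laplacian almost halves the worst-case error, with each error measured between that kernel's own KDEs. No admissible kernel can reduce the leading constant by more than about a further fifth.

## 5 Related Work

**Drifting and the KL divergence.** The loss and the sharp kernel come from Franz et al. [2]. Cao et al. [4] and Esteban-Casadevall et al. [5] also connect drifting to smoothed divergences. Gretton et al. [6] show that the Gaussian field is not the Wasserstein gradient of $D$. Wang [7] computes the change of $D$ along that field and exhibits collapsed point-mass equilibria. Balasubramanian [8] compares evaluation at the particles with integration against the KDE, under Hessian bounds along the trajectory. Theorems 11 and 12 compare $L$ with $D$ uniformly over all compactly supported pairs, with optimal leading constants. We know of no earlier sharp bound on the error at stationary points.

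**Ratios of kernel averages.** Quinn and Verbitsky [9] bound $Kp/Kq$ in weak $L^1(q)$ through a maximum principle. Aldaz [10] relates the norms of ball-averaging operators to kissing numbers. Such estimates bound $L$ from below, but do not relate it to $D$. The rate $(3/4)^{n/2}$ is familiar from random spherical codes. Lemma 4 is close in spirit to the distance concentration bound of Arias-de-Reyna, Ball and Villa [11], which holds for arbitrary norms.

**Entropy methods.** Lemma 9 starts from the usual variational formula of rate-distortion theory [3]. Minimizing $C_s$ over couplings is entropic self-transport [12]. The variable $W$ in Lemma 10 is modeled on the midpoint of the Schrödinger bridge between Gaussians, whose coupling is explicit [13]. Comparing two noise levels through the entropy power inequality goes back to Bergmans [14].

## 6 Conclusion

On convex models containing the data, the log-KDE loss controls the divergence between KDEs only up to an error proportional to the dimension. We determined the leading constant for the Gaussian and Matérn kernels, and the infimum of this constant over admissible kernels. The identifiability theorem of [2], which assumes that the field vanishes everywhere, therefore does not extend to stationary points of training in such models.

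**Limitations and future work.** The results are worst-case statements about population gradients. The examples use designed one-parameter models, so they do not show that unrestricted particles or a particular neural network will fail. The upper bounds do not cover arbitrary stationary points of nonconvex models. For tail exponents other than $1$ and $2$, we have not matched the upper bound on $\mathcal E$. Kernels of infinite mass, such as the sharp rational quadratic kernel of [2] for $n\ge2$, are outside our setting.

## Appendix A: The Hidden Cloud

*Proof of Lemma 4.* The function $t\mapsto t^{3/2}|\{K\ge t\}|$ is upper semicontinuous on $(0,K(0)]$. By Markov's inequality, it is at most $\sqrt t$. It therefore attains a positive maximum at some $t_0$.

Let $\sigma$ be uniform on the compact symmetric set $A=\{K\ge t_0\}$. Let $r$ be the radius of a ball of volume $|A|$. Maximality gives $|\{K\ge t\}|\le|A|(t_0/t)^{3/2}$ for all $t>0$. The symmetric decreasing rearrangement of $K$ thus satisfies

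$$
K^*(x)\le t_0\,(r/|x|)^{2n/3}.
$$

Riesz's inequality [15, Theorem 3.7] states that $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease when three nonnegative functions vanishing at infinity are replaced by their symmetric decreasing rearrangements. Since $K\ge t_0$ on $A$, it gives

$$
\int R_\sigma\,d\sigma\le\frac1{t_0}\iint K(x-y)\,d\sigma(x)\,d\sigma(y)\le\mathbb E|X-X'|^{-2n/3},
$$

where $X,X'$ are independent and uniform in the unit ball.

Let $\omega_n$ be the volume of that ball. Two unit balls with centers at distance $u\le2$ intersect in volume $2\omega_{n-1}\int_{u/2}^1(1-t^2)^{(n-1)/2}dt$. Integration in polar coordinates yields

$$
\mathbb E|X-X'|^{-2n/3}=\frac{6\omega_{n-1}}{\omega_n}\int_0^1(2t)^{n/3}(1-t^2)^{\frac{n-1}2}dt
=\frac{3\cdot2^{n/3}\,\Gamma(\frac n2+1)\,\Gamma(\frac n6+\frac12)}{\sqrt\pi\,\Gamma(\frac{2n}3+1)} .
$$

Use $\Gamma(x+\frac12)\le\Gamma(x+1)/\sqrt x$ and Stirling's bounds

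$$
1\le\frac{\Gamma(x+1)}{\sqrt{2\pi x}\,(x/e)^x}\le e^{1/(12x)}.
$$

The expectation is then at most $3\sqrt{3/2}\;e^{2/(3n)}(3/4)^{n/2}$, which is below $m$ for $n\ge32$. $\square$

## Appendix B: Kernel Asymptotics and Spheres

For $Z\sim K$, the variable $|Z|^2/n$ has density proportional to $x^{n/2-1}e^{-n\psi_n(x)}$. The function $\frac12\log x-\psi(x)$ has its unique maximum at $x=1$, and tends to $-\infty$ at both ends of $(0,\infty)$. By (5) and Laplace's principle, $|Z|^2/n\to1$ and $\log(|Z|^2/n)\to0$, both in $L^1$. The same computation gives

$$
-\tfrac1n\log K(0)\to\tfrac12\log(2\pi e)-\psi(1).
$$

Put $\zeta_n=\mathbb E|Z|^2/n$, so that $\zeta_n\to1$. For every bounded $U$ independent of $Z$,

$$
\frac1n\mathrm{KL}\big(\mathrm{law}(U+Z)\|K\big)=\frac12\log(2\pi e)-\frac{h(U+Z)}n-\psi(1)+\mathbb E\psi_n\Big(\frac{|U+Z|^2}n\Big)+o(1), \tag{7}
$$

with an error that does not depend on $U$.

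*Proof of Lemma 8.* Let $\Theta$ be one coordinate of a uniform unit vector. Then

$$
L(\sigma^v\|\delta_0)=n\psi_n(v)+\log\mathbb E\exp\big(-n\psi_n(2v(1-\Theta))\big).
$$

For $n\ge3$, the density of $\Theta$ is at most $\sqrt n\,(1-t^2)^{(n-3)/2}$. By (4) and $\psi\ge0$,

$$
(1-t^2)^{(n-3)/2}e^{-n\psi(2v(1-t))}\le e^{(n-3)(\ell(v)-\psi(v))}.
$$

Together with (5), this gives $L\le n\ell(v)+O(\log n+n\eta_n)$, uniformly for bounded $v$.

For $U\sim\sigma^v$, we have $|U+Z|^2/n\to1+v$ in probability. The maximum entropy bound gives $h(U+Z)\le\frac n2\log(2\pi e(v+\zeta_n))$. Since $\psi_n\ge0$, equation (7) yields $D\ge nd(v)-o(n)$. For the Gaussian, $D=\frac n2(v-\log N_1)\ge nd(v)$ by (3). $\square$

## Appendix C: Proof of Theorem 12

### C.1 The Gap Between Divergence and Loss

By Bernstein's theorem, a completely monotone profile is a mixture of exponentials. Hence $Z=\sqrt T\,G$ for some $T>0$ independent of $G$. Since $\log T=\log(|Z|^2/n)-\log(|G|^2/n)$, Appendix B gives $\mathbb E|\log T|\to0$. Conditioning on $T$ and using (3), we get

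$$
h(U+Z)\ge\frac n2\log(2\pi eN_1)-\frac n2\,\mathbb E|\log T|.
$$

Insert this in (7), and apply Jensen's inequality to $\psi_n$ conditionally on $U$. Uniformly in the conditional law of $U$,

$$
\frac{\mathcal D_\xi}n\le\mathbb E\psi_n\Big(\frac{|U|^2}n+\zeta_n\Big)-\psi(1)-\frac12\log N_1+o(1). \tag{8}
$$

For fixed $t>0$, put $s=t^{1-\beta/2}=1/(2\psi'(t))$. Concavity of $\psi$, the bound (5) and $\beta<2$ give

$$
\psi_n(x)\le\psi(t)+\frac{x-t}{2s}+o(1)\qquad\text{uniformly in }x\ge0. \tag{9}
$$

Fix a width $b>0$ and a multiple $V$ of $b$. Let $B$ record which of the intervals

$$
[0,b),\ [b,2b),\ \dots,\ [V-b,V),\ [V,\infty)
$$

contains $|U|^2/n$. Their number $M$ does not depend on $n$.

**A bounded interval $[v-b,v)$.** Let $\rho$ be a maximizer in (4), and set $t=2v(1-\rho)$, with $s$ as in (9). The first-order condition is $\rho/(1-\rho^2)=v/s$. It implies

$$
0<\rho<1,\qquad t^{\beta/2}=\frac ts=\frac{2\rho}{1+\rho}<1 .
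$$

Thus $s<1$, and Lemma 10(a) applies. Combining it with (9),

$$
\frac{\mathcal L_\xi}n\ge\psi(v-b)-\psi(t)+\frac12\log(1-\rho^2)+\chi-o(1)\ge\ell(v)-\psi(b)+\chi-o(1).
$$

The last step uses subadditivity of $\psi$. Equation (8) gives $\mathcal D_\xi/n\le d(v)+\chi+o(1)$. Therefore

$$
\frac{\mathcal D_\xi-\mathcal L_\xi}n\le c_\beta+\psi(b)+o(1).
$$

**The interval $[V,\infty)$.** Use (9) with $t=s=1$, together with Lemma 10(b):

$$
\frac{\mathcal L_\xi}n\ge\mathbb E\psi_n\Big(\frac{|U|^2}n\Big)-\psi(1)-\frac12\log N_1-o(1).
$$

Subtract this from (8). Increments of the concave function $\psi_n$ are nonincreasing, so

$$
\frac{\mathcal D_\xi-\mathcal L_\xi}n\le\psi(V+1)-\psi(V)+o(1).
$$

All errors are uniform in $p$, $q$ and $\xi$. Lemma 9 now gives

$$
\limsup_{n\to\infty}\ \sup_{p,q}\frac{D-L}n\le\max\big\{c_\beta+\psi(b),\ \psi(V+1)-\psi(V)\big\}.
$$

Let $b\to0$ and $V\to\infty$, and note that $c_\beta\ge d(0)-\ell(0)=0$. This proves the upper bound in (a). Lemma 8 gives the matching lower bound. The bound on $\mathcal E$ follows by adding the inequalities for $(q,p)$ and $(p,q)$ and using (2).

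### C.2 Sharpness for Matérn Kernels

Let $\beta=1$. We first show that $d-\ell$ attains its maximum at a point where $\ell<0$.

Write $a=\sqrt v$, $r=\sqrt{1+a^2}$ and $y=2\rho/(1+\rho)$. The first-order condition in (4) becomes $a=y/\sqrt{2(1-\rho)}$, which is an increasing bijection from $\rho\in(0,1)$ to $a\in(0,\infty)$. In these variables,

$$
\ell=a-y+\tfrac12\log(1-\rho^2),\qquad d=r-1-\log r,\qquad\frac{d\ell}{da}=1-\frac ya .
$$

Using $(1-y)a^2=y^2(2-y)/4$, we obtain

$$
ar^2\,\frac{d}{da}(d-\ell)=\Big[y-\frac{y^2(2-y)}4\Big]-\frac{ar}{a+r}.
$$

The bracket increases with $y$, and is at most $\frac34$ on $[0,1]$. The fraction $ar/(a+r)$ increases with $a$. At $\rho=0.79$, direct evaluation gives

$$
\frac{ar}{a+r}>0.753,\qquad\ell<-0.009 .
$$

Hence $d-\ell$ decreases beyond this point. As a function of $a$, $\ell$ is a maximum of affine functions and vanishes at $0$. It is therefore negative for $0<\rho\le0.79$. So $c_1$ is attained at some $v>0$ with $\ell(v)<0$. Numerically, the maximum is $0.1785$, near $\rho=0.711$.

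Fix $0<\delta<-\ell(v)$. Apply Lemma 3 to $\sigma^v$ with $\epsilon=\exp(n(\ell(v)+\delta))$. Then

$$
b_\epsilon=-n(\ell(v)+\delta)+o(1),\qquad-\epsilon\log R_{\sigma^v}(0)=\epsilon n\psi_n(v)=o(1).
$$

By Lemma 8, the limiting loss is at most $-\delta n+o(n)$, which is negative for large $n$. The limit inferior of the divergence is at least $(c_1-\delta)n-o(n)$. Letting $\delta\to0$ proves (b).

### C.3 Optimality of the Universal Rate

Taking $\rho=\frac12$ in (4) gives $\ell(v)\ge-\frac12\log\frac43$. For $v\ge1$, taking instead $2v(1-\rho)=1$ gives

$$
d(v)-\ell(v)\le\psi'(v)-\frac12\log\Big(1-\frac1{4v}\Big).
$$

In particular, $c_\beta$ is finite for every $\beta<2$. When $\beta\le1$ and $v\ge16$, the right side is at most

$$
\frac18+\frac12\log\frac{64}{63}<\frac12\log\frac43 .
$$

Since $d$ is increasing, for $\beta\le1$ we conclude that

$$
c_\beta\le\frac12\log\frac43+d(16)=\frac12\log\frac43+\frac{17^{\beta/2}-1}\beta-\frac12\log17 .
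$$

The right side tends to $\frac12\log\frac43$ as $\beta\to0$. Theorem 5 and part (a) give $c_\beta\ge\frac12\log\frac43$, which proves (c). $\square$
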